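\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,algosection]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ARL}{\operatorname{ARL2FA}}
\newcommand{\ESADD}{\operatorname{ESADD}}
\newcommand{\esssup}{\operatorname{esssup}}
\newcommand{\TN}{T_{\mathrm{N}}}
\newcommand{\TA}{T_{\mathrm{aux}}}

\title{\bf Change Detection with a Kernel Norm CUSUM:\\
the Minimax Delay up to a Vanishing Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in a data stream can be detected without a parametric model by comparing the observations with samples from the pre-change distribution. The Kernel CUSUM of Flynn and Yoo does this with one reference sample per observation. For changes of size at least $d$ in Maximum Mean Discrepancy (MMD) and an average time to false alarm $\gamma$, its delay bound has order $d^{-4}\log\gamma$. We determine the smallest worst case delay that any detector can guarantee in this setting, for any bounded kernel. For all $\gamma$ and $d$ it lies within $5/J$ of $\log(1+\gamma J)/J$, where $J\asymp d^2$ is an explicit function of $d$ and the diameter of the kernel. We also find the constant term. For all but countably many $d$, this gives the minimax delay as $\gamma\to\infty$ up to a vanishing fraction of one observation. It agrees with the delay of the classical CUSUM for a fully specified pair of coins, tuned to the time to false alarm $2\gamma$. The main tool is a dimension-free maximal inequality for the empirical MMD.
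\end{abstract}

\section{Introduction}
We consider a stream of observations whose distribution changes at an unknown time. A detector should react quickly to the change, and should run for a long time when there is none. If both distributions are specified, the best trade-off between these goals is known: it is achieved by the Cumulative Sum (CUSUM) algorithm \cite{page,lorden71,moustakides}.

Flynn and Yoo \cite{flynn} studied the case where neither distribution is specified, but each observation can be paired with a fresh sample from the pre-change distribution. They measure the size of a change by the Maximum Mean Discrepancy (MMD) of a kernel $k$ \cite{gretton}. For a bounded kernel and a change of size at least $d$, their main theorem and its corollary give the following bounds for the Kernel CUSUM (KCUSUM) with threshold $h$ and drift $0<\delta<d^2$:
\begin{equation}\label{eq:fy}
\ARL\ge 2\exp\Big(\frac{h}{4\|k\|_\infty}\log\Big(1+\frac{\delta}{4\|k\|_\infty}\Big)\Big),
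\qquad
\ESADD\le\frac{2h}{d^2-\delta}+\frac{8\|k\|_\infty^2}{(d^2-\delta)^2}.
\end{equation}
Here $\ARL$ is the average time to false alarm and $\ESADD$ is Lorden's delay. If the first bound is to reach $\gamma$, the second is at least $128\|k\|_\infty^2d^{-4}\log(\gamma/2)$ for every $\delta$. Later kernel methods reduce the order to $d^{-2}\log\gamma$ \cite{bcs,rff}, and recent work identifies the coefficient of $\log\gamma$ in several non-parametric models \cite{ram,saha,conformal}. Such results leave an unbounded number of observations unaccounted for. In particular, they do not say what it costs to search for the direction of the change in an infinite-dimensional space.

We show that in the worst case this cost is bounded, and we compute it. Let $\Delta(\gamma,d)$ be the minimax delay, let $D$ be the diameter of the feature map of $k$, and put $\tau=d/D$ and $J=(1+\tau)\log(1+\tau)+(1-\tau)\log(1-\tau)$. Our first result (Theorem \ref{thm:main} and Corollary \ref{cor:main}) is that for all $\gamma\ge1$ and $0<d<D$,
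\[
\log(1+\gamma J)-4\;\le\;J\,\Delta(\gamma,d)\;\le\;\log(1+\gamma J)+5 .
\]
The upper bound is achieved by a simple rule that we call the Norm CUSUM. Our second result (Theorem \ref{thm:fine} and Corollary \ref{cor:fine}) closes the remaining gap asymptotically. For all but countably many $d$,
\[
\Delta(\gamma,d)=\frac{\log(2\gamma J\nu^2)+\kappa-\mu}{J}-1+o(1)\qquad\text{as }\gamma\to\infty,
\]
where $\nu,\kappa,\mu$ are constants of a random walk with three step values. They depend on the kernel only through $\tau$. For small changes the formula becomes $J\Delta=\log(2\gamma J)-1+o(1)$.

Section \ref{sec:cusum} sets up the problem and describes the coin model that serves as a benchmark. Section \ref{sec:mmd} proves a maximal inequality for the MMD and discusses related work. The Norm CUSUM is analyzed in Section \ref{sec:norm} and refined in Section \ref{sec:fine}. Section \ref{sec:num} compares the bounds numerically.

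\section{Cumulative Sum algorithm}\label{sec:cusum}
We use the model and the criteria of \cite{flynn}. At time $n$ the detector receives an observation $x_n$ and a reference sample $y_n$, and all these variables are independent. Each $y_n$ has distribution $p_0$. Under $\PP_t$, the observation $x_n$ has distribution $p_0$ if $n<t$ and $p_1$ if $n\ge t$. Under $\PP_\infty$ there is no change. A detector is a stopping time $T\ge1$ of the filtration $\F_n=\sigma(x_1,y_1,\dots,x_n,y_n)$, and
\[
\ARL=\E_\infty[T],\qquad
\ESADD=\sup_{t\ge1}\,\esssup\E_t[(T-t)^+\mid\F_{t-1}].
\]
The proofs are unchanged if $\F_n$ also contains independent randomization.

Given independent and identically distributed (i.i.d.) increments $\ell_n$, we write $Y_n=\ell_1+\dots+\ell_n$ and
\[
W_n=Y_n-\min_{0\le j\le n}Y_j=(W_{n-1}+\ell_n)^+ .
\]
The CUSUM with threshold $h$ stops as soon as $W_n\ge h$. We also use the passage times
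\[
N_y=\inf\{n\ge0:Y_n\ge y\},\quad
\sigma_+=\inf\{n\ge1:Y_n>0\},\quad
\sigma_-=\inf\{n\ge1:Y_n\le0\}.
\]
For $0<\tau<1$ define
\begin{equation}\label{eq:const}
\lambda=\log\frac{1+\tau}{1-\tau},\qquad
\psi=-\log(1-\tau^2),\qquad
J=\lambda\tau-\psi,\qquad
L=\lambda-\psi=2\log(1+\tau).
\end{equation}
Direct calculation and the series $J=\sum_{i\ge1}\tau^{2i}/(i(2i-1))$ give
\begin{equation}\label{eq:facts}
e^\psi=\frac{1+\cosh\lambda}{2},\qquad
\cosh\lambda-1=2\tau^2e^\psi,\qquad
\tau^2\le J\le\tau^2\log4\le\frac{\lambda^2}{2}.
\end{equation}

\begin{example}[Two coins]\label{ex:coins}
Let the data take two values $a$ and $a'$. Let $q$ give mass $1/2$ to $a$, and let $q_\pm$ give it mass $(1\pm\tau)/2$. The pairs $(x_n,y_n)$ are i.i.d.\ with law $q\times q$ under $\PP^0$, and with law $q_\pm\times q_\mp$ under $\PP^\pm$. With $\zeta_n=\one\{x_n=a\}-\one\{y_n=a\}$, the log-likelihood ratio of one pair under $\PP^\pm$ against $\PP^0$ is $\pm\lambda\zeta_n-\psi$. It is at most $L$, and its mean under $\PP^\pm$ is $J$.
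\hfill$\blacksquare$
\end{example}

For the walk with increments $\ell_n=\lambda\zeta_n-\psi$ in this example, put
\begin{equation}\label{eq:renewal}
\nu=\frac{\E^+[1-\exp(-Y_{\sigma_+})]}{\E^+[Y_{\sigma_+}]},\qquad
\kappa=\frac{\E^+[Y_{\sigma_+}^2]}{2\E^+[Y_{\sigma_+}]},\qquad
\mu=-\E^+\Big[\min_{n\ge0}Y_n\Big].
\end{equation}
Since $(1-e^{-y})/y\ge e^{-y/2}$ and $Y_{\sigma_+}\le L$, we have $\nu\ge1/(1+\tau)$. Recall Ville's inequality: a non-negative supermartingale started at $1$ reaches $x$ with probability at most $1/x$. Applied to $e^{-Y_n}$ under $\PP^+$, it gives $\mu\le1$. Every random walk satisfies the duality relations $\E[\sigma_\pm]=1/\PP(\sigma_\mp=\infty)$ \cite[Ch.~VIII]{siegmund}. Together with Wald's identity and a change of measure, they give
\begin{equation}\label{eq:dual}
\frac{\PP^+(\sigma_-=\infty)}{\E^0[\sigma_-]}
=\frac{\PP^0(\sigma_+=\infty)}{\E^+[\sigma_+]}=J\nu .
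\end{equation}

Call $\tau_*\in[0,1)$ \emph{regular} if $\tau_*=0$ or if $\log(1+\tau_*)/\log(1-\tau_*)$ is irrational. Every other value solves $(1+\tau)^i(1-\tau)^j=1$ for some positive integers $i,j$. Hence the exceptions are countable, and none of them is rational. A \emph{regular sequence} is a sequence of problems in which $\tau$ converges to a regular $\tau_*$. We suppress its index. Along such a sequence, $C$ and $c$ denote positive constants that do not depend on the index. We write $\nu_*,\kappa_*,\mu_*$ for the values of \eqref{eq:renewal} at $\tau_*$, with $\nu_*=\mu_*=1$ and $\kappa_*=0$ when $\tau_*=0$.

For a fixed regular $\tau$, the CUSUM for a change from $\PP^0$ to $\PP^+$ has the classical expansions $\E^0[T]\sim e^h/(J\nu^2)$ and $J\E^+[T]=h+\kappa-\mu+o(1)$ \cite{siegmund}. The next result says that a detector which must handle both signs does no better than this CUSUM with twice the time to false alarm.

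\begin{prop}\label{prop:coins}
In Example \ref{ex:coins}, let $T$ be a detector with $\E^0[T]\ge\gamma$ and $\E^\pm[(T-j)^+\mid\F_j]\le A$ for all $j\ge0$ and both signs. Then
\begin{equation}\label{eq:low1}
JA\ge\log(1+\gamma J)-1-\log3 .
\end{equation}
Along any regular sequence with $\gamma J\to\infty$,
\begin{equation}\label{eq:low2}
JA\ge\log(2\gamma J\nu_*^2)+\kappa_*-\mu_*-o(1).
\end{equation}
\end{prop}
\begin{proof}
The proof is in the appendix.
\end{proof}

\section{Maximum Mean Discrepancy}\label{sec:mmd}
Let $k$ be a bounded, measurable, positive definite kernel on a measurable space $\mathcal X$. We assume throughout that its reproducing kernel Hilbert space $\mathcal H$ is separable, and we write $\phi(x)=k(x,\cdot)$. The MMD and the diameter of the kernel are
\[
d_k(p_0,p_1)=\|\E_{p_1}\phi-\E_{p_0}\phi\|,\qquad
D=\sup_{x,y}\|\phi(x)-\phi(y)\| .
\]
We have $d_k\le D$ and $D^2\le4\|k\|_\infty$. For the Gaussian kernel on a Euclidean space, $D=\sqrt2$. Fix $0<d<D$, and from now on use \eqref{eq:const} with $\tau=d/D$. The \emph{minimax delay} is
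\[
\Delta(\gamma,d)=\inf_T\ \sup_{d_k(p_0,p_1)\ge d}\ESADD,
\]
where the infimum is over detectors that satisfy $\ARL\ge\gamma$ for every $p_0$.

Our statistics are built from
\[
\xi_n=\frac{\phi(x_n)-\phi(y_n)}{D},\qquad S_n=\xi_1+\dots+\xi_n .
\]
Thus $D\|S_n\|/n$ is the MMD between the two empirical measures. Always $\|\xi_n\|\le1$, and under $\PP_\infty$ the law of $\xi_n$ is symmetric. We write $\xi$ for a generic increment. Once a unit vector $u$ has been chosen, we write $\zeta=\ip u\xi$ and $s^\perp=s-\ip us u$ for $s\in\mathcal H$.

The following lemma explains why the dimension does not matter. If the variance in some direction is close to its largest possible value $1/2$, then little variance is left for all other directions together.

\begin{lem}\label{lem:geom}
For a unit vector $u$, let $\epsilon(u)=\frac12-\E_\infty[\zeta^2]$. Then $0\le\epsilon(u)\le\frac12$,
\[
\E_\infty\|\xi^\perp\|^2\le\min\{4\epsilon(u),\tfrac12+\epsilon(u)\},
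\qquad\text{and}\qquad
\E_\infty[\zeta^2(1-\zeta^2)]\le\epsilon(u).
\]
\end{lem}
\begin{proof}
Write $\xi=X-X'$ with $X,X'$ i.i.d.\ and centered. Let $U=\ip uX$ and $\sigma^2=\E[U^2]$, so that $\E[\zeta^2]=2\sigma^2$. The case $\sigma=0$ is immediate from $\|\xi\|\le1$. Otherwise, expanding the product gives
\[
2\sigma^2\ge\E[\zeta^2\|\xi\|^2]
=2\E[U^2\|X\|^2]+2\sigma^2\E\|X\|^2+4\|\E[UX]\|^2
\ge2\sigma^2\E\|X\|^2+6\sigma^4 .
\]
The last step uses $\E[U^2\|X\|^2]\ge\E[U^4]\ge\sigma^4$ and $\|\E[UX]\|\ge\sigma^2$. Hence $\E\|X\|^2\le1-3\sigma^2$, and
\[
\E\|\xi^\perp\|^2=2\E\|X\|^2-2\sigma^2\le2-8\sigma^2=4\epsilon(u).
\]
In particular $\epsilon(u)\ge0$. The bound $\frac12+\epsilon(u)$ follows from $\|\xi\|\le1$. Finally $\E[\zeta^4]=2\E[U^4]+6\sigma^4\ge8\sigma^4$, so $\E[\zeta^2(1-\zeta^2)]\le4\sigma^2\epsilon(u)\le\epsilon(u)$.
\end{proof}

The power series of $\cosh$ shows that
\begin{equation}\label{eq:chord}
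\cosh(\lambda z)\le1+(\cosh\lambda-1)z^2\qquad\text{for }|z|\le1,
\end{equation}
with equality only at $z\in\{0,\pm1\}$. By symmetry and Lemma \ref{lem:geom}, it follows that $\E_\infty[e^{\lambda\zeta}]\le e^\psi$ in each fixed direction. We now show that the same exponent controls all directions at once.

\begin{prop}\label{prop:max}
Let $F(s)=\cosh(\lambda\|s\|)$. For every $p_0$, the process $e^{-\psi n}(F(S_n)+\frac43)$ is a supermartingale under $\PP_\infty$. Consequently, for every $y$,
\begin{equation}\label{eq:max}
\PP_\infty\big(\lambda\|S_n\|-\psi n\ge y\text{ for some }n\big)\le\tfrac{14}3e^{-y}.
\end{equation}
\end{prop}
\begin{proof}
Fix $s\in\mathcal H$. Let $r=\lambda\|s\|$ and $u=s/\|s\|$, taking any unit vector if $s=0$. Let $G(x)=\cosh\sqrt x$ and $\rho=\|\xi\|$. Then
$F(s\pm\xi)=G(r^2+\lambda^2\rho^2\pm2\lambda r\zeta)$.
For fixed $\rho$, the average of these two values is a power series in $\zeta^2$ with non-negative coefficients. It is therefore convex in $\zeta^2\in[0,\rho^2]$. Comparison with the chord gives, for $\rho>0$,
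\begin{equation}\label{eq:convex}
\frac{F(s+\xi)+F(s-\xi)}2-F(s)
\le\frac{\zeta^2}{\rho^2}(\cosh\lambda\rho-1)\cosh r
+\frac{\|\xi^\perp\|^2}{\rho^2}\big(G(r^2+\lambda^2\rho^2)-G(r^2)\big).
\end{equation}
For $i\ge1$, differentiating the series of $G$ yields
\[
\frac{G^{(i)}(r^2)}{G^{(i)}(0)}
=\sum_{l\ge0}\frac{r^{2l}}{2^l\,l!\,(2i+1)(2i+3)\cdots(2i+2l-1)}
\le\sum_{l\ge0}\frac{r^{2l}}{(2l+1)!}=\frac{\sinh r}r .
\]
By Taylor expansion, the last difference in \eqref{eq:convex} is thus at most $(\cosh\lambda\rho-1)\sinh(r)/r$. Apply \eqref{eq:chord} with $z=\rho$ and take expectations. Using the symmetry of $\xi$ and \eqref{eq:facts}, we obtain
\begin{equation}\label{eq:step}
\E_\infty[F(s+\xi)]\le e^\psi\Big\{F(s)+2\tau^2\Big[\E_\infty\|\xi^\perp\|^2\,\frac{\sinh r}r-\epsilon(u)\cosh r\Big]\Big\}.
\end{equation}
We claim that the square bracket is at most $2/3$. Note that
\[
4\frac{\sinh r}r-\cosh r=\sum_{l\ge0}\frac{(3-2l)r^{2l}}{(2l+1)!}\le3+\frac{r^2}6-\frac{r^4}{120}\le4 .
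\]
If $\epsilon(u)\le1/6$, Lemma \ref{lem:geom} therefore bounds the bracket by $4\epsilon(u)\le2/3$. If $\epsilon(u)\ge1/6$, it bounds the bracket by $(\frac12+\epsilon(u))\sinh(r)/r-\epsilon(u)\cosh r$. This expression is non-increasing in $\epsilon(u)$, and at $\epsilon(u)=1/6$ it equals $\frac16(4\sinh(r)/r-\cosh r)\le\frac23$. This proves the claim.

Since $\tau^2+e^{-\psi}=1$, we conclude that $\E_\infty[F(s+\xi)+\frac43]\le e^\psi(F(s)+\frac43)$. The resulting supermartingale starts at $7/3$ and dominates $\frac12\exp(\lambda\|S_n\|-\psi n)$. Ville's inequality gives \eqref{eq:max}.
\end{proof}

As $\tau$ is arbitrary, \eqref{eq:max} holds for every $\lambda>0$, with $\psi=2\log\cosh(\lambda/2)\le\lambda^2/4$.

\subsection{Other related work}
Wei and Xie \cite{wei} maximize MMD statistics over a range of window lengths, and derive approximations to the run length and the delay. For paired streams, Shekhar and Ramdas \cite{bcs} prove a delay of order $(\log\gamma+\log\log(1/d))/d^2$. Their method adapts to $d$, whereas ours, like the KCUSUM, takes the smallest change of interest as an input. Kalinke and Gavioli-Akilagun \cite{rff} need no reference samples, and prove minimax optimality up to logarithmic terms. Optimality at the leading order is studied for bounded means in \cite{ram}, and for unknown pre- and post-change distributions in \cite{saha,conformal}. Ramdas \cite{ramdas} shows that evidence in paired two-sample testing grows at best at twice the Jensen--Shannon divergence, and attains this rate. Our $J$ is that rate for the coins $q_+$ and $q_-$.

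Results with a bounded remainder are known for finitely many specified alternatives \cite{fellouris}, including a Brownian drift of unknown sign \cite{hadjiliadis}. We do not know of an earlier result that determines the minimax delay over an MMD class with a bounded or vanishing remainder.

Several of our ingredients are classical. A norm of partial sums minus a linear drift is a standard statistic for multivariate Gaussian data \cite{pignatiello,basseville}. The potential $\cosh(\lambda\|s\|)$ is due to Pinelis \cite{pinelis}. His inequality uses only $\|\xi\|\le1$, and for small $\lambda$ it requires about twice the drift $\psi$, which would double the delay. Lemma \ref{lem:geom} is what removes this loss. The weights in the proof of Proposition \ref{prop:coins} are those of Moustakides \cite{moustakides}, and the stopping problem used there is the one solved by the one-sided likelihood ratio test \cite{chow,lorden77}. The auxiliary tests of Section \ref{sec:fine} follow the idea of betting on an estimated witness function \cite{betting}.

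\section{The Norm CUSUM Algorithm}\label{sec:norm}
The KCUSUM adds up the inner products $\ip{\xi_{2i-1}}{\xi_{2i}}$ of disjoint pairs. The Norm CUSUM (Algorithm \ref{alg:norm}) uses all inner products within a window. Its slope $\lambda$ and drift $\psi$ are those of the likelihood ratio in Example \ref{ex:coins}.

\begin{algorithm}[t]
\caption{Norm CUSUM}\label{alg:norm}
\DontPrintSemicolon
\textbf{input:} Threshold $h\ge4$, change size $d\in(0,D)$ and data $x_1,x_2,\dots$\\
\textbf{set} $\lambda,\psi,J$ by \eqref{eq:const} with $\tau=d/D$, and $w=\lceil4\lambda^2h/J^2\rceil$\\
\textbf{for} $n=1,2,\dots$ \textbf{do}\\
\quad draw the reference sample $y_n$\\
\quad $Z_n=\max\big\{\lambda\|S_n-S_j\|-\psi(n-j)\;:\;(n-w)^+\le j<n\big\}$\\
\quad \textbf{if} $Z_n\ge h$ \textbf{then return} $\TN=n$\\
\textbf{end}
\end{algorithm}

The statistic can be computed from kernel values, because
\[
D^2\ip{\xi_i}{\xi_n}=k(x_i,x_n)+k(y_i,y_n)-k(x_i,y_n)-k(y_i,x_n),
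\]
and at time $n$ the quantity $\|S_n-S_j\|^2$ increases by $\|\xi_n\|^2+2\sum_{j<i<n}\ip{\xi_i}{\xi_n}$. Each step therefore takes $O(w)$ operations.

\begin{thm}\label{thm:main}
Let $h\ge4$. For every $p_0$, the Norm CUSUM satisfies
\begin{equation}\label{eq:arl}
\ARL\ge\frac{e^h-26}{42J}.
\end{equation}
For every $p_0,p_1$ with $d_k(p_0,p_1)\ge d$, it satisfies
\begin{equation}\label{eq:delay}
\ESADD\le\frac{h+1}J .
\end{equation}
\end{thm}
\begin{proof}
For the first claim we may assume $\E_\infty[\TN]<\infty$. Let $m=\lceil1/\psi\rceil$, and apply Lemma \ref{lem:block} with $R=\TN$. By \eqref{eq:max}, the constant of that lemma satisfies $\alpha\le\frac{28}3e^{1-h}\le26e^{-h}$. Hence $\E_\infty[\TN]\ge m(e^h/26-1)$. Moreover
\begin{equation}\label{eq:m}
mJ\ge m\tau^2=m(1-e^{-\psi})\ge1-e^{-m\psi}\ge1-1/e,
\end{equation}
and \eqref{eq:arl} follows.

We turn to the delay. Write $\E_1[\xi]=\theta u$, where $u$ is a unit vector and $\theta=d_k(p_0,p_1)/D\ge\tau$. Let $N$ be the stopping time of the scalar CUSUM with increments $\ell_n=\lambda\ip u{\xi_n}-\psi$ and threshold $h$. Under $\PP_1$ these increments are at most $L$ and have mean $\lambda\theta-\psi\ge J$. Wald's identity gives
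\begin{equation}\label{eq:wald}
(\lambda\theta-\psi)\,\E_1[N]=\E_1[W_N]+\E_1\Big[\min_{0\le n\le N}Y_n\Big]\le h+L .
\end{equation}
The variable $Y_w$ is a sum of $2w$ independent terms, each ranging over an interval of length $\lambda$. Also $wJ\ge8h$ by \eqref{eq:facts}. Hoeffding's inequality therefore gives
\[
\PP_1(N>w)\le\PP_1(Y_w<h)\le\exp\Big(-\frac{(wJ-h)^2}{w\lambda^2}\Big)\le\exp\Big(-\frac{wJ^2}{4\lambda^2}\Big)\le e^{-h}.
\]

Let the change occur at $t$, and let $t'\ge t$. Cut the data from time $t'$ onward into segments of length $w$, and restart the scalar CUSUM from zero on each segment. Since $\ip us\le\|s\|$, we have $Z_n\ge h$ whenever one of these runs reaches $h$. The number of steps until this happens is at least one, is independent of $\F_{t'-1}$, and has mean $\E_1[N\wedge w]/\PP_1(N\le w)$. Thus
\begin{equation}\label{eq:restart}
1+\E_t[(\TN-t')^+\mid\F_{t'-1}]\le\frac{\E_1[N]}{1-e^{-h}} .
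\end{equation}
Take $t'=t$ and use \eqref{eq:wald} to get
\[
J\cdot\ESADD\le h+(L-J)+\frac{h+L}{e^h-1}.
\]
Here $L-J=(1-\tau)\lambda\le2/e$, and the last term is below $0.11$ for $h\ge4$. This proves \eqref{eq:delay}.
\end{proof}

Combining the theorem with the bound for coins determines the minimax delay up to an additive constant.

\begin{cor}\label{cor:main}
For all $\gamma\ge1$ and $0<d<D$,
\[
\log(1+\gamma J)-4\le J\,\Delta(\gamma,d)\le\log(1+\gamma J)+5 .
\]
\end{cor}
\begin{proof}
For the upper bound, use Theorem \ref{thm:main} with $h=\log(1+\gamma J)+4$.

For the lower bound, choose $a,a'\in\mathcal X$ with $\|\phi(a)-\phi(a')\|>d$. Consider Example \ref{ex:coins} on these points, with parameter $\tau'=d/\|\phi(a)-\phi(a')\|$ and corresponding constant $J'$. Then $d_k(q_+,q_-)=d$. Let $T$ satisfy the false alarm constraint, and let $\Delta_T$ be its worst delay over all pairs at distance at least $d$. Taking $p_0=q$ shows that $\E^0[T]\ge\gamma$.

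Now take $(p_0,p_1)=(q_\mp,q_\pm)$ and $t=j+1$. Every history in $\{a,a'\}^{2j}$ has positive probability, and the pairs after time $j$ have law $q_\pm\times q_\mp$. By the definition of $\ESADD$, it follows that $\E^\pm[(T-j)^+\mid\F_j]\le\Delta_T+1$ at every history. So Proposition \ref{prop:coins} applies with $A=\Delta_T+1$. Since $J'\le\log4$, it gives $J'\Delta_T\ge\log(1+\gamma J')-4$. Finally, the points can be chosen with $\tau'$ arbitrarily close to $\tau$.
\end{proof}

\section{The Refined Norm CUSUM Algorithm}\label{sec:fine}
The minimum in \eqref{eq:wald} shortens the delay. For coins it supplies the term $-\mu$, but a change whose increments have less variance may not enjoy the same gain. On the other hand, such a change carries more information than the coins do. We add auxiliary tests that exploit this, and that contribute a negligible share of the false alarms.

Let $n_0=\lceil\sqrt h/J\rceil$ and $g=\lceil\sqrt h\rceil$. For $0\le\beta\le1$ define
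\[
f_\beta(z)=\lambda z-\log\cosh(\lambda z)+\log\big(1+\beta\tau^2(2z^2-1)\big).
\]
For $j\in\{n_0,2n_0,\dots\}$, let $\hat u_j$ be the unit vector in the direction of $S_j-S_{j-n_0}$, or zero if this sum vanishes. Let $\TA$ be the first $n$ such that
\begin{equation}\label{eq:aux}
\sum_{i=j+1}^nf_\beta(\ip{\hat u_j}{\xi_i})\ge h+\sqrt h
\end{equation}
for some such $j$ with $n-w\le j<n$ and some $\beta\in\{0,1/g,\dots,1\}$. The \emph{Refined Norm CUSUM} stops at time $\min\{\TN,\TA\}$. It still takes $O(w)$ operations per step.

In the next two results, the space $\mathcal X$ and the kernel may vary along the sequence.

\begin{thm}\label{thm:fine}
Along any regular sequence with $h\to\infty$, the Refined Norm CUSUM satisfies
\begin{align}
\inf_{p_0}\ARL&\ge(1-o(1))\frac{e^h}{2J\nu_*^2},\label{eq:arl2}\\
\sup_{d_k(p_0,p_1)\ge d}J(\ESADD+1)&\le h+\kappa_*-\mu_*+o(1).\label{eq:delay2}
\end{align}
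\end{thm}
\begin{proof}
It suffices to prove each bound for an arbitrary sequence of distributions, and we may pass to subsequences. Since $\tau$ stays away from $1$, the quantities $\tau^2$, $\lambda^2$, $\psi$ and $1/m$ are all of order $J$, and $w=O(h/J)$. As before, $m=\lceil1/\psi\rceil$.

\medskip\noindent\emph{Time to false alarm.}
In this part all probabilities are under $\PP_\infty$. We have $e^{f_\beta(z)}=(1+\tanh\lambda z)(1+\beta\tau^2(2z^2-1))$. In any fixed direction $\zeta$ is symmetric with $\E[\zeta^2]\le1/2$, so $\E[e^{f_\beta(\zeta)}]\le1$. By Ville's inequality, given $\F_j$, the tests started at $j$ raise an alarm with probability at most $(g+1)e^{-h-\sqrt h}$. Hence for any stopping time $R$ with finite mean,
\begin{equation}\label{eq:auxrate}
\PP(\TA\le R)\le(g+1)e^{-h-\sqrt h}\sum_{i\ge1}\PP(R>in_0)=o(Je^{-h})\,\E[R].
\end{equation}
The covariance operator of $\xi$ has finite trace. Let $u$ be a unit eigenvector for its largest eigenvalue, and let $\epsilon=\epsilon(u)$. Then $\epsilon(u')\ge\epsilon$ for all unit vectors $u'$, and $\E[\zeta\xi^\perp]=0$. We distinguish two cases.

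\smallskip\noindent\emph{Case 1: $\epsilon\ge h^{-3/4}$.}
The function $8\sinh(r)/r-\cosh r$ is bounded above. So \eqref{eq:step} and Lemma \ref{lem:geom} give, for all $s$,
\[
\E[F(s+\xi)]\le e^{\psi'}F(s)+C\tau^2e^\psi,\qquad\text{where }e^{\psi'}=e^\psi(1-\tau^2\epsilon).
\]
Since $e^{\psi'}-1=\tau^2e^\psi(1-\epsilon)\ge\tau^2e^\psi/2$, the process $e^{-\psi'n}(F(S_n)+2C)$ is a supermartingale.

Suppose that $\lambda\|S_n\|-\psi n\ge h-1$. If $n\ge h/(2\lambda^2)$, then $\psi-\psi'\ge\tau^2\epsilon$ implies $\lambda\|S_n\|-\psi'n\ge h-1+ch^{1/4}$. By Ville's inequality, the probability that this ever happens is $o(e^{-h})$. If $n<h/(2\lambda^2)$, then $2\lambda\|S_n\|-\lambda^2n\ge3h/2-2$. By \eqref{eq:max} with $2\lambda$ in place of $\lambda$, this also has probability $o(e^{-h})$.

Thus Lemma \ref{lem:block} applies to $\TN$ with $\alpha=o(e^{-h})$. If $R=\min\{\TN,\TA\}$ has finite mean, then \eqref{eq:m} and \eqref{eq:auxrate} give $1\le o(1)+o(Je^{-h})\E[R]$. This implies \eqref{eq:arl2}.

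\smallskip\noindent\emph{Case 2: $\epsilon<h^{-3/4}$.}
We show that false alarms essentially come from the two directions $\pm u$. Let $T^\pm$ be the scalar CUSUMs with increments $\pm\lambda\zeta_n-\psi$ and threshold $h'=h-h^{-1/3}$. Define the norm $|s|_u=|\ip us|+2\|s^\perp\|$, and let $T'$ be the rule of Lemma \ref{lem:block} for this norm and the level $h+h^{1/3}$.

If $\lambda\|s\|-\psi n\ge h$ and $\lambda|\ip us|-\psi n<h'$, then
\[
\lambda^2\|s^\perp\|^2=\big(\lambda\|s\|-\lambda|\ip us|\big)\big(\lambda\|s\|+\lambda|\ip us|\big)\ge h^{2/3}.
\]
Since $|s|_u\ge\|s\|+\|s^\perp\|$, this forces $\lambda|s|_u-\psi n\ge h+h^{1/3}$. Therefore
\begin{equation}\label{eq:three}
\TN\ge\min\{T^+,T^-,T'\}.
\end{equation}

First consider $T'$. By symmetry and $\E[\zeta\xi^\perp]=0$,
\[
\E[e^{\pm\lambda\zeta}\xi^\perp]=\pm\E[(\sinh\lambda\zeta-\zeta\sinh\lambda)\,\xi^\perp].
\]
For $|z|\le1$ we have $|\sinh\lambda z-z\sinh\lambda|\le C\lambda|z|(1-z^2)$. By the Cauchy--Schwarz inequality and both bounds of Lemma \ref{lem:geom}, the displayed vector has norm at most $C\lambda\epsilon$. The gradient and Hessian of $F_2(s)=\cosh(2\lambda\|s\|)$ have norms at most $2\lambda F_2(s)$ and $4\lambda^2F_2(s)$. So for $\|z\|\le1$,
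\[
F_2(s+z)\le F_2(s)+\ip{\nabla F_2(s)}z+2\lambda^2e^{2\lambda}F_2(s)\|z\|^2 .
\]
Take $z=\xi^\perp$, multiply by $e^{\pm\lambda\zeta}$, and use $\E\|\xi^\perp\|^2\le4\epsilon$. This gives
\[
\E[e^{\pm\lambda\zeta}F_2(s+\xi^\perp)]\le e^{\psi+C\lambda^2\epsilon}F_2(s).
\]
Hence the two processes $\exp(\pm\lambda\ip u{S_n}-(\psi+C\lambda^2\epsilon)n)F_2(S_n^\perp)$ are supermartingales. By Ville's inequality, Lemma \ref{lem:block} applies to $T'$ with
\begin{equation}\label{eq:tprime}
\alpha\le8\exp\big(1-h-h^{1/3}+C\lambda^2\epsilon(w+m)\big)=o(e^{-h}),
\end{equation}
because $\lambda^2\epsilon(w+m)=O(h^{1/4})$.

Next consider $T^+$, which has the same law as $T^-$. By Lemma \ref{lem:geom} and symmetry, the law of $\zeta$ converges to the law with masses $\frac14,\frac12,\frac14$ on $-1,0,1$. In particular $\ell=\lambda\zeta-\psi$ is eventually positive with positive probability, so $\E[T^+]<\infty$. We claim that
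\begin{equation}\label{eq:oneside}
\E[T^+]\ge(1-o(1))\frac{e^h}{J\nu_*^2}.
\end{equation}
If $\tau_*=0$, let $H(z)=e^z-1-z$. Then $\E[H((z+\ell)^+)]\le\E[H(z+\ell)]\le H(z)+\psi$. Optional stopping gives $\psi\E[T^+]\ge H(h')$, and \eqref{eq:oneside} follows from $\psi/J\to1$.

If $\tau_*>0$, let $N'=\inf\{n\ge1:Y_n\notin(0,h')\}$. Page's formula \cite{page} states that $\E[T^+]=\E[N']/\PP(Y_{N'}\ge h')$. Let $\tilde\PP$ be obtained by tilting each increment with the density $e^\ell/\E[e^\ell]$. The laws of $\ell$ under $\PP$ and $\tilde\PP$ converge to its laws under $\PP^0$ and $\PP^+$ for the coins with parameter $\tau_*$. Fix an integer $K$. Eventually $h'>KL$, and then
\begin{align*}
\E[N']&\ge\sum_{n=0}^K\PP(\sigma_->n)=\sum_{n=0}^K\PP^0(\sigma_->n)+o(1),\\
\PP(Y_{N'}\ge h')&\le\tilde\E\big[\exp(-Y_{N_{h'}})\one\{\sigma_->K\}\big]
=e^{-h'}\big(\nu_*\PP^+(\sigma_->K)+o(1)\big).
\end{align*}
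Both limits follow from Lemma \ref{lem:renew}, the second after conditioning on the first $K$ steps. The change of measure uses $\E[e^\ell]\le1$. Letting $K\to\infty$ and using \eqref{eq:dual} proves \eqref{eq:oneside}.

Finally let $R=\min\{T^+,T^-,T',\TA\}$. By \eqref{eq:three}, the detector does not stop before $R$. We use the usual argument for two-sided schemes \cite[Ch.~II]{siegmund}. A scalar CUSUM is slowest when started from zero, so $\E[T^\pm]\le\E[R]+\PP(T^\pm>R)\E[T^\pm]$. That is, $\PP(T^\pm=R)\le\E[R]/\E[T^\pm]$. Add these two bounds to those given by \eqref{eq:auxrate} and by Lemma \ref{lem:block} with \eqref{eq:tprime}. The result is
\[
1\le\Big(\frac2{\E[T^+]}+o(Je^{-h})\Big)\E[R]+o(1).
\]
With \eqref{eq:oneside}, this proves \eqref{eq:arl2}.

\medskip\noindent\emph{Delay.}
Now let $u,\theta,N$ be as in the proof of Theorem \ref{thm:main}, and work under $\PP_1$. If $\theta/\tau\ge1+c$, then $\lambda\theta-\psi\ge(1+c)J$, and \eqref{eq:wald} and \eqref{eq:restart} already give \eqref{eq:delay2}. So assume that $\theta/\tau\to1$, and that $\zeta$ converges in law to some $\zeta_*$. Put $v=\E[\zeta_*^2]$.

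By the definition of $D$, we can write $\zeta=U-U'$ with $U,U'$ independent and $[0,1]$-valued. Then $\E U-\E U'=\theta$ and
\begin{equation}\label{eq:gap}
\frac{1+\theta^2}2-\E[\zeta^2]=\E[U(1-U)]+\E[U'(1-U')]+\frac{(\E U+\E U'-1)^2}2 .
\end{equation}
Hence $v\le(1+\tau_*^2)/2$, and there are again two cases.

\smallskip\noindent\emph{Case A: $v=(1+\tau_*^2)/2$.}
By \eqref{eq:wald} and \eqref{eq:restart}, it is enough to show that
\begin{equation}\label{eq:two}
\E[W_N]\le h+\kappa_*+o(1)\qquad\text{and}\qquad\E\Big[\min_{n\le N}Y_n\Big]\le-\mu_*+o(1).
\end{equation}
Suppose that $\tau_*>0$. By \eqref{eq:gap}, $U$ and $U'$ converge to Bernoulli variables with means $(1\pm\tau_*)/2$, so Lemma \ref{lem:renew} applies to $Y$. Fix $K$. Eventually $N>K$, so $\min_{n\le N}Y_n\le\min_{n\le K}Y_n$. Taking the limit and then letting $K\to\infty$ gives the second bound in \eqref{eq:two}. On the event that $Y_n>0$ for all $n>K$, the time $N$ is the first passage of $Y$ over $h+\min_{n\le K}Y_n$, and $W_N-h$ is the overshoot. The complement of this event has uniformly small probability when $K$ is large, and all overshoots are at most $L$. Conditioning on the first $K$ steps and applying Lemma \ref{lem:renew} gives the first bound.

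Suppose that $\tau_*=0$. The first bound holds because $L\to0$. The increments of $Y$ have mean $(1+o(1))J$, variance $(2+o(1))J$ and size $O(\sqrt J)$. By Donsker's theorem, $Y_{\lfloor s/J\rfloor}$ converges on compact intervals to $s+\sqrt2B_s$, where $B$ is a standard Brownian motion. In particular $\PP(N>K/J)\to1$ for each $K$. The variable $-\min_{s\ge0}(s+\sqrt2B_s)$ is exponential with mean $1$. Fatou's lemma, followed by $K\to\infty$, gives the second bound.

\smallskip\noindent\emph{Case B: $v<(1+\tau_*^2)/2$.}
We claim that there are $c\in(0,1/3)$ and grid points $\beta$ such that
\begin{equation}\label{eq:gain}
\liminf\E[f_\beta(\ip{u'}\xi)]/J>1+3c
\end{equation}
for every sequence of unit vectors $u'$ with $\|u'-u\|\to0$. For such a sequence, $\ip{u'}\xi$ has mean $(1+o(1))\tau$ and converges in law to $\zeta_*$.

If $\tau_*=0$, take $\beta=0$. Since $f_0(z)\ge\lambda z-\lambda^2z^2/2$, the left side of \eqref{eq:gain} is at least $2-2v>1$.

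If $\tau_*>0$, let $\Phi(\beta)=\E[f_\beta(\zeta_*)]$, with all constants evaluated at $\tau_*$. By \eqref{eq:chord} and \eqref{eq:facts}, $f_1(z)\ge\lambda z-\psi$, with equality only on $\{0,\pm1\}$. So $\Phi(1)>J$ unless $\zeta_*\in\{0,\pm1\}$ almost surely. In that case $\Phi(1)=J$ and
\[
\Phi'(1)=\tau_*^2\Big(\frac v{1+\tau_*^2}-\frac{1-v}{1-\tau_*^2}\Big)<0 .
\]
Either way, $\Phi(\beta_*)>J$ for some $\beta_*\in[0,1]$. Grid points converging to $\beta_*$ satisfy \eqref{eq:gain}, because $f_\beta(z)$ is jointly continuous in $(\tau,\beta,z)$.

Let the change occur at $t$, and let $j$ be the first multiple of $n_0$ with $j-n_0\ge t-1$. The data used by the tests started at $j$ are independent of $\F_{t-1}$, and their law does not depend on $t$. We have
\[
\E_t\big\|(S_j-S_{j-n_0})/n_0-\theta u\big\|^2\le1/n_0=o(\theta^2),
\]
so $\|\hat u_j-u\|\to0$ in probability. Let $n_1=\lceil(1-c)h/J\rceil\le w$, and consider the sum in \eqref{eq:aux} at $n=j+n_1$. By \eqref{eq:gain}, its conditional mean given $\hat u_j$ is at least $(1+c)h$ with probability tending to one. Its conditional variance is $O(h)$, because $|f_\beta|\le C\sqrt J$ on $[-1,1]$. By Chebyshev's inequality, \eqref{eq:aux} holds at time $j+n_1$ with probability $1-o(1)$. If it fails, we apply \eqref{eq:restart} with $t'=j+n_1+1$. Altogether,
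\[
J(\ESADD+1)\le J(2n_0+n_1)+o(1)\cdot O(h)=(1-c+o(1))h .
\]
This is stronger than \eqref{eq:delay2}.
\end{proof}

\begin{cor}\label{cor:fine}
Along any regular sequence with $\gamma J\to\infty$,
\begin{equation}\label{eq:final}
J\big(\Delta(\gamma,d)+1\big)=\log(2\gamma J\nu_*^2)+\kappa_*-\mu_*+o(1).
\end{equation}
In particular, for a fixed kernel and a fixed $d$ with $d/D$ regular,
\[
\Delta(\gamma,d)=\frac{\log(2\gamma J\nu^2)+\kappa-\mu}J-1+o(1)\qquad\text{as }\gamma\to\infty .
\]
If $d/D\to0$ and $\gamma J\to\infty$, at any relative speed, then $J\Delta(\gamma,d)=\log(2\gamma J)-1+o(1)$.
\end{cor}
\begin{proof}
Fix $\eta>0$ and apply Theorem \ref{thm:fine} with $h=\log(2\gamma J\nu_*^2)+\eta$. By \eqref{eq:arl2}, the false alarm constraint eventually holds. Then \eqref{eq:delay2} gives the upper bound in \eqref{eq:final} up to $\eta$, which is arbitrary.

For the lower bound, use the reduction to coins from the proof of Corollary \ref{cor:main}. In each problem of the sequence, choose the two points so that $\tau'-\tau\to0$ and $J'/J=1+o(1/\log(\gamma J))$. Then apply \eqref{eq:low2} with the parameter $\tau'$.
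\end{proof}

\section{Numerical Comparison}\label{sec:num}
Flynn and Yoo illustrate their bounds with $\|k\|_\infty=1/2$, $d^2=1/6$ and $\delta=2^{-5}$. At $\gamma=10^4$, the inequalities \eqref{eq:fy} guarantee a delay of about $16{,}300$ observations. Take $k$ to be one half of the Gaussian kernel, so that $D=1$ and $J\approx0.1716$. Theorem \ref{thm:main}, with $h\approx11.45$ and a window of about $1{,}170$ pairs, guarantees a delay below $73$. By Corollary \ref{cor:main}, no detector can guarantee a delay below $20$. These figures are evaluations of the bounds, not simulation results.

\section{Conclusion}
We have determined the minimax delay of kernel change detection in the model of the KCUSUM. The answer holds up to an additive constant for all parameters, and asymptotically up to a vanishing term. To this precision the kernel matters only through its diameter. Relative to a fully specified change of two coins, the whole non-parametric class costs a factor of two in the time to false alarm.

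Some questions remain. We have not found the constant term at the countably many values of $d/D$ that are not regular, where the coin walk lives on a lattice. Our detectors need $O(w)$ kernel evaluations per step, while the KCUSUM needs a constant number, and we have not determined the least computation that permits a bounded remainder. Finally, the lower bound concerns one reference sample per observation, with the worst case taken over the reference history too. It does not apply to a detector that is given $p_0$ exactly.

\appendix
\section{Appendix}
The first lemma combines Lorden's reduction to one-sided tests \cite{lorden71} with L\'evy's symmetrization argument. Treating $m$ starting points together produces the factor $1/J$ in \eqref{eq:arl}.

\begin{lem}\label{lem:block}
Let $|\cdot|$ be a continuous norm on $\mathcal H$, and let $m=\lceil1/\psi\rceil$. Let $T$ be the first $n$ such that $\lambda|S_n-S_j|-\psi(n-j)\ge y$ for some $(n-w)^+\le j<n$. Put
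\[
\alpha=2\,\PP_\infty\big(\lambda|S_n|-\psi n\ge y-1\text{ for some }n\le w+m\big).
\]
Then $\PP_\infty(T\le R)\le\alpha(1+\E_\infty[R]/m)$ for every stopping time $R$ with finite mean.
\end{lem}
\begin{proof}
Call $j$ successful if the inequality defining $T$ holds for some $n\in(j,j+w]$. Let $B_i$ be the event that some $j\in[im,(i+1)m)$ is successful. This event is independent of $\F_{im}$ and has the same probability as $B_0$. Hence
\[
\PP_\infty(T\le R)\le\sum_{i\ge0}\PP_\infty(B_i\cap\{R>im\})\le\PP_\infty(B_0)\,(1+\E_\infty[R]/m).
\]
Partition $B_0$ according to the last successful $j<m$ and the first $n$ at which it succeeds. The part indexed by $(j,n)$ depends only on $\xi_{j+1},\xi_{j+2},\dots$. The sum $S_j$ is symmetric and independent of these variables. Since $|s|\le\max\{|s+S_j|,|s-S_j|\}$, we have $|S_n|\ge|S_n-S_j|$ with conditional probability at least $1/2$. In that case $\lambda|S_n|-\psi n\ge y-\psi j\ge y-1$. Summing over the parts gives $\PP_\infty(B_0)\le\alpha$.
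\end{proof}

The second lemma is a renewal theorem for converging step distributions. Its proof follows Feller's proof for a fixed distribution \cite[Ch.~XI]{feller}.

\begin{lem}\label{lem:renew}
Let $\tau_*>0$ be regular. Consider random walks with uniformly bounded increments, whose laws converge weakly to the law of $\lambda\zeta_1-\psi$ under $\PP^0$ or under $\PP^+$ in Example \ref{ex:coins} with parameter $\tau_*$. Then $\PP(\sigma_->K)$ converges to the corresponding probability for each $K$. If the limit is $\PP^+$, the following also hold.
\begin{enumerate}
\item[(i)] Eventually, $\PP(Y_n\le0\text{ for some }n>K)\le Ce^{-cK}$ for all $K$.
\item[(ii)] The law of $Y_{\sigma_+}$ converges to that of the limit walk, and $\E[\min_nY_n]\to-\mu_*$.
\item[(iii)] For any levels $y\to\infty$, the overshoot $O=Y_{N_y}-y$ satisfies $\E[O]\to\kappa_*$ and $\E[e^{-O}]\to\nu_*$.
\end{enumerate}
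\end{lem}
\begin{proof}
For the limit walk, $Y_n=i\log(1+\tau_*)+j\log(1-\tau_*)$ with integers $i,j\ge0$ and $i+j=2n$. By regularity this is never zero for $n\ge1$. So the first $K$ positions converge in law jointly with their signs, which proves the first claim. When the limit is $\PP^+$, Hoeffding's inequality eventually gives $\PP(Y_n\le0)\le e^{-cn}$ for all $n$. This proves (i), and (ii) follows by truncating at $K$ steps.

For (iii), let $\Gamma$ be the law of $Y_{\sigma_+}$ and let $\Gamma_*$ be its limit. The law $\Gamma_*$ has atoms at $2\log(1+\tau_*)$ and at $(2l+1)\log(1+\tau_*)+\log(1-\tau_*)$ for some $l\ge1$. Hence it is non-arithmetic. Let $\mathcal U=\sum_{n\ge0}\Gamma^{*n}$. The mass that $\mathcal U$ gives to any unit interval is at most $\mathcal U([0,1])\le C$. So along a subsequence $\mathcal U(y+\cdot)$ converges vaguely to a measure $\mathcal U_*$ with the same bound. The equation $\mathcal U=\delta_0+\mathcal U*\Gamma$ gives $\mathcal U_*=\mathcal U_**\Gamma_*$.

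By the Choquet--Deny theorem, a bounded continuous solution of $f=f*\Gamma_*$ is constant when $\Gamma_*$ is non-arithmetic \cite[Ch.~XI]{feller}. Apply this to convolutions of $\mathcal U_*$ with continuous functions of compact support. It shows that $\mathcal U_*$ is a multiple $c_0$ of Lebesgue measure. For continuous $f$ we conclude that
\[
\E[f(O)]=\iint\one\{x<0\le x+z\}f(x+z)\,\mathcal U(y+dx)\,\Gamma(dz)
\longrightarrow c_0\int_0^\infty f(s)\,\Gamma_*((s,\infty))\,ds .
\]
Indeed, the domain of integration is bounded, and the discontinuities of the integrand form a null set for $\mathcal U_*\times\Gamma_*$. Taking $f=1$ shows that $1/c_0$ is the mean of $\Gamma_*$, whatever the subsequence. Taking $f(s)=s$ and $f(s)=e^{-s}$ gives (iii).
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:coins}}
Replacing $T$ by $T\wedge n$ preserves the delay bound, and $\E^0[T\wedge n]\uparrow\E^0[T]$. So we may assume that $T$ is bounded, at an arbitrarily small cost in $\gamma$. We first work with the sign $+$, so that $\ell_n=\lambda\zeta_n-\psi$.

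\medskip\noindent\emph{Step 1: weights on the change times.}
Let $\omega_0=1$ and $\omega_n=e^{W_n}-e^{W_{n-1}+\ell_n}$ for $n\ge1$. Then $0\le\omega_n\le1$, and $\omega_n=0$ unless $W_n=0$. By induction,
\begin{equation}\label{eq:mix}
e^{W_n}=\sum_{j=0}^n\omega_je^{Y_n-Y_j}.
\end{equation}
Put $\Omega=\E^0[\sum_{j<T}\omega_j]$. The zeros $0=\rho_0<\rho_1<\cdots$ of $W$ divide time into i.i.d.\ cycles under $\PP^0$. A cycle has mean length $\E^0[\sigma_-]$, and
\[
\E^0[\omega_{\rho_1}]=\E^0[1-\exp(Y_{\sigma_-})]=\PP^+(\sigma_-=\infty).
\]
Let $I=\min\{i:\rho_i\ge T\}$. Since $\omega_0\ge\omega_{\rho_I}$, we have $\sum_{j<T}\omega_j\ge\sum_{i=1}^I\omega_{\rho_i}$. Wald's identity gives $\Omega\ge\E^0[I]\,\PP^+(\sigma_-=\infty)$ and $\gamma\le\E^0[I]\,\E^0[\sigma_-]$. By \eqref{eq:dual},
\begin{equation}\label{eq:mass}
\Omega\ge\max\{1,\gamma J\nu\}.
\end{equation}

Let $\E^{(j)}$ denote expectation when the first $j$ pairs follow $\PP^0$ and the others follow $\PP^+$. Define a measure $M$ on pairs consisting of a time $j$ and a path by
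\[
M[f]=\sum_{j\ge0}\E^{(j)}\big[\omega_j\one\{T>j\}f(j,\cdot)\big].
\]
Its total mass is $\Omega$. The delay assumption, and a change of measure using \eqref{eq:mix}, give
\begin{equation}\label{eq:M}
M[T-j]\le A\Omega,\qquad M[\one_Be^{-W_T}]\le\PP^0(B)\quad\text{for }B\in\F_T .
\end{equation}
Write $W_n=W_{n-1}+\ell_n+r_n$, where $r_n\ge0$ and $r_n=0$ unless $W_n=0$. Under $M$ we have $W_j=0$. Given $j$ and $\F_j$, the sum $\sum_{n>j}r_n=-\min_{n\ge j}(Y_n-Y_j)$ has mean $\mu$. Wald's identity, Jensen's inequality and \eqref{eq:M} now give
\[
JA+\mu\ge\frac{M[W_T]}\Omega\ge-\log\frac{M[e^{-W_T}]}\Omega\ge\log\Omega .
\]
Since $\nu\ge1/2$, \eqref{eq:mass} gives $\Omega\ge(1+\gamma J)/3$. With $\mu\le1$, this proves \eqref{eq:low1}.

\medskip\noindent\emph{Step 2: a stopping problem.}
To account for the overshoot we replace Jensen's inequality by a sharper argument. For $b\ge0$, let $V_0(b)=0$ and $V_{n+1}(b)=\min\{b,J+\E^+[V_n(be^{-\ell_1})]\}$. These functions increase to a concave, non-decreasing function $V$ with
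\begin{equation}\label{eq:bellman}
V(b)=\min\big\{b,\;J+\E^+[V(be^{-\ell_1})]\big\}.
\end{equation}
Iterating the recursion up to time $N_y\wedge n$, and using $V_0=0$ and $J\E^+[N_y]=\E^+[Y_{N_y}]$, gives for every $y$
\begin{equation}\label{eq:Vup}
V(b)\le\E^+\big[Y_{N_y}+b\exp(-Y_{N_y})\big].
\end{equation}
In particular $V(b)\le\log b+L+1$ for $b\ge1$. By concavity, the set where $V(b)=b$ is therefore an interval $[0,b_0]$ with $J\le b_0<\infty$. For $b>b_0$, take $y=\log(b/b_0)$. By \eqref{eq:bellman}, $Jn+V(be^{-Y_n})$ is a $\PP^+$-martingale up to time $N_y$. Fatou's lemma shows that equality holds in \eqref{eq:Vup} for this $y$.

Now let $b\to\infty$ along the regular sequence. The optimal $y$ tends to infinity, because $be^{-y-L}\le V(b)=O(\log b)$. Whenever $y\to\infty$, the right side of \eqref{eq:Vup} equals $y+\kappa_*+o(1)+be^{-y}(\nu_*+o(1))$. This follows from Lemma \ref{lem:renew} if $\tau_*>0$, and from $L\to0$ if $\tau_*=0$. Minimizing over $y$, we find
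\begin{equation}\label{eq:Vasym}
V(b)=\log(b\nu_*)+\kappa_*+1+o(1).
\end{equation}
This holds for every sequence $b\to\infty$. For fixed $0<\eta<1$, concavity shows that the right derivative satisfies
\[
bV'(b)\le\frac{V(b)-V((1-\eta)b)}\eta\longrightarrow-\frac{\log(1-\eta)}\eta .
\]
So $bV'(b)\le1+o(1)$ for every such sequence. It follows that
\begin{equation}\label{eq:Vlip}
V(be^r)-V(b)\le(1+o(1))\,r\qquad\text{uniformly in }r\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: combining the two signs.}
Let $W^\pm$ and $\Omega^\pm$ be the objects of Step 1 for the two signs, and take $b=\Omega^++\Omega^-$. We have $\nu\ge\nu_*-o(1)$ and $\mu\le\mu_*+o(1)$. This follows from Lemma \ref{lem:renew} if $\tau_*>0$, and from the bounds after \eqref{eq:renewal} if $\tau_*=0$. By \eqref{eq:mass},
\begin{equation}\label{eq:b}
b\ge(2-o(1))\gamma J\nu_*\to\infty .
\end{equation}
Fix a sign. By \eqref{eq:Vlip}, $V(be^{-W_n})\ge V(be^{-W_{n-1}-\ell_n})-(1+o(1))r_n$. By \eqref{eq:bellman}, for $n>j$ the first term on the right has conditional mean at least $V(be^{-W_{n-1}})-J$. Summing over $j<n\le T$ and using \eqref{eq:M} gives
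\[
M[V(be^{-W_T})]\ge\Omega\,\big(V(b)-JA-\mu_*-o(1)\big).
\]
For a bound in the other direction, let $B=\{W_T\ge\frac23\log b\}$. On $B$ we use $V(be^{-W_T})\le be^{-W_T}$. On its complement we use $V(be^{-W_T})\le V(b)\le V(b)b^{2/3}e^{-W_T}$. Then \eqref{eq:M} gives
\[
M[V(be^{-W_T})]\le b\,\PP^0(B)+V(b)b^{2/3}=b\,\big(\PP^0(B)+o(1)\big).
\]
Add these inequalities over the two signs and divide by $b$ to obtain
\begin{equation}\label{eq:sum}
V(b)-JA-\mu_*\le1+\PP^0(B^+\cap B^-)+o(1).
\end{equation}

It remains to bound the intersection. On $B^+\cap B^-$, let $n<T$ be the last time before $T$ at which $W^+$ or $W^-$ vanishes. From $n$ to $T$, the sum $W^++W^-$ decreases by $2\psi$ at each step. Hence $\max\{W_n^+,W_n^-\}\ge\frac43\log b$. For each sign, $e^{W_n}-\sum_{j\le n}\omega_j$ is a $\PP^0$-martingale with mean zero. Optional stopping gives $\PP^0(\max_{n\le T}W_n\ge\frac43\log b)\le(\Omega+1)b^{-4/3}$. Therefore
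\[
\PP^0(B^+\cap B^-)\le(b+2)b^{-4/3}\to0 .
\]
Inserting this, \eqref{eq:Vasym} and \eqref{eq:b} into \eqref{eq:sum} proves \eqref{eq:low2}.
\hfill$\blacksquare$

\end{document}
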